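# The Minimax Cost of Convex Dataset Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer of post-training data usually has to value each candidate dataset from a small preview. Zeng et al. (2026) score $N$ datasets by kernel mean matching (KMM) of their gradients under an $\ell_1$ budget $k$. They bound the estimation error by $\widetilde O(kN/(\mu\sqrt m))$, where $m$ is the preview size and $\mu$ is a lower bound on the eigenvalues of the Gram matrix. We determine the minimax error up to absolute constants. With $\sigma=1/(\mu\sqrt m)$, its square at constant confidence is

$$\min\Big\{N\sigma^2,\ \ k\sigma\sqrt{\log(e+N\sigma/k)},\ \ k^2,\ \ 1/\mu\Big\}.$$

Unmodified KMM attains this rate in the nontrivial regime. This improves the earlier bound by a factor of at least $k\sqrt N$ and removes its dependence on the gradient dimension. We also show that, when the budget can bind, estimating a *single* score or identifying the *best* dataset requires essentially as many samples as estimating all the scores. This second lower bound is tight up to a constant for large candidate pools, and up to one logarithm in general.

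## 1 Introduction

Datasets for language model post-training are often licensed as whole units, and a buyer sees only a few examples before paying. A valuation method is useful in this market only if its scores can be estimated from those examples.

Zeng et al. (2026) proposed a valuation that accounts for redundancy between datasets. Its scores are the weights, of $\ell_1$ norm at most $k$, with which the auxiliary gradients best reproduce the target gradient. Their main theorem certifies Euclidean error $\varepsilon$ from $\widetilde O(k^2N^2/(\mu^2\varepsilon^2))$ examples per dataset. Under that guarantee, every seller must disclose four times as much data whenever the market doubles in size.

The theorem leaves open how large previews need to be. It also leaves open whether a buyer who only wants the highest-scoring datasets can manage with less.

**Contributions.** (1) We determine the minimax error of the valuation scores, with sharp dependence on $N$, $k$, $\mu$, $m$ and the confidence level. The upper bound uses the estimator and the assumptions of Zeng et al. (2) We give an instance-dependent bound that also covers an estimated target gradient, and we find the optimal target sample size. (3) We prove that one score, or the top-$k$ set, is nearly as hard to learn as the whole score vector. (4) We show that this difficulty is caused by the budget. If the budget is too large to bind, the leading term of the coordinatewise error grows only as $\sqrt{\log N}$.

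## 2 Problem Setup

Let $X_{ij}=\nabla\ell(x_{ij};\theta_0)\in\mathbb R^d$ be the gradient of the $j$-th preview example of dataset $i$, for $i\in[N]$ and $j\in[m]$. Write $g_i=\mathbb EX_{ij}$ and $\hat g_i=m^{-1}\sum_jX_{ij}$. Collect these vectors as the columns of $G$ and $\hat G$, and let $K=G^\top G$. Given a target gradient $g_{\rm tar}$ and a budget $k>0$, the **population** and **empirical valuation scores** are

$$w^*=\arg\min_{\|w\|_1\le k}J(w),\qquad \hat w\in\arg\min_{\|w\|_1\le k}\tfrac12\|\hat Gw-g_{\rm tar}\|_2^2,$$

where $J(w)=\frac12\|Gw-g_{\rm tar}\|_2^2$. Up to additive constants, these are the two quadratic programs of Zeng et al. Our upper bounds hold for every empirical minimizer. We call $r=g_{\rm tar}-Gw^*$ the *residual*.

### 2.1 Modeling Assumptions

**Instances.** The $X_{ij}$ are independent, and identically distributed within each dataset. As in Zeng et al., we assume

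$$\|X_{ij}\|_2\le C,\qquad \|g_{\rm tar}\|_2\le C,\qquad \lambda_{\min}(K)\ge\mu>0.$$

An *instance* is any target and collection of laws with these properties. Every instance satisfies $\|w^*\|_2\le R:=\min\{k,C/\sqrt\mu\}$ (Lem. A.1), so the zero vector achieves error $R$ without data.

**Estimators.** An estimator is any possibly randomized function of the individual gradients $X_{ij}$, of $g_{\rm tar}$, and of the parameters. Our lower bounds use $d=N+1$ and assume $\mu\le C^2/2$. Some such restriction is necessary, because $\mu=C^2$ forces the previews to be noiseless.

**Notation.** The letters $A$ and $c$ denote large and small positive absolute constants, which may change between occurrences. Throughout, $\delta\in(0,1/8]$.

## 3 Statistical Analysis

### 3.1 Estimating the Valuation Scores

**Error at a given preview size.** Define

$$\sigma=\frac{C^2}{\mu\sqrt m},\qquad \rho^2=\min\Big\{N\sigma^2,\ k\sigma\sqrt{\log(e+N\sigma/k)}\Big\}+\sigma^2\log\frac1\delta .$$

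**Theorem 3.1 (Minimax error of valuation scores).**

(a) *If $\rho\le cC/\sqrt\mu$, then on every instance $\|\hat w-w^*\|_2\le A\rho$ with probability at least $1-\delta$.*

(b) *If $\mu\le C^2/2$, then for every estimator $\tilde w$ there is an instance on which $\|\tilde w-w^*\|_2>c\min\{\rho,R\}$ with probability greater than $\delta$.*

*Hence, for $\mu\le C^2/2$ and all $N,k,m,\delta$, the minimax error is of order $\min\{\rho,R\}$. It is attained by $\hat w$ when $\rho\le cR$ and by the zero vector otherwise.*

**Remark.** For constant $C$ and $\delta$, part (a) replaces $\widetilde O(kN/(\mu\sqrt m))$ by

$$O\left(\min\left\{\frac{\sqrt N}{\mu\sqrt m},\ \sqrt{\frac k\mu}\Big(\frac{\log (eN)}{m}\Big)^{1/4}\right\}\right).$$

Its hypothesis holds once $m\gtrsim N/\mu$. The earlier bound does not fall below the diameter $2k$ of the feasible set until $m\gtrsim N^2/\mu^2$. The gain comes from never bounding the error of the empirical Gram matrix in operator norm. We need the gradient noise only along $w^*$ and along sparse directions. The proof is in App. A and App. B.

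**Preview size at a given error.** For an accuracy $\varepsilon>0$, put

$$s=\min\{N,\lceil k^2/\varepsilon^2\rceil\},\qquad D=s\log\frac{eN}{s}+\log\frac1\delta .$$

**Theorem 3.2 (Sample complexity of valuation scores).** *Let $0<\varepsilon\le R$.*

(a) *With probability at least $1-\delta$, we have $\frac\mu2\|\hat w-w^*\|_2^2\le J(\hat w)-J(w^*)\le\frac\mu2\varepsilon^2$, provided that*

$$m\ge AC^2\left[\frac{\|r\|_2^2\,D}{\mu^2\varepsilon^2}+\frac D\mu+\frac{\|w^*\|_2^2\log(1/\delta)}{\mu\varepsilon^2}\right].\tag{1}$$

*In particular, $m\ge AC^4D/(\mu^2\varepsilon^2)$ suffices on every instance.*

(b) *Let $\mu\le C^2/2$ and $\varepsilon\le R/32$. Any estimator that has error at most $\varepsilon$ with probability at least $1-\delta$ on every instance needs $m\ge cC^4D/(\mu^2\varepsilon^2)$.*

(c) *Suppose $g_{\rm tar}$ is available only through $m_0$ i.i.d. gradients with mean $g_{\rm tar}$ and norm at most $C$, and $\hat w$ is computed from their average. Then (a) remains true if $m_0\ge AC^2\log(1/\delta)/(\mu\varepsilon^2)$. In the setting of (b), this order of $m_0$ is necessary.*

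**Remark.** The required preview size grows linearly in $N$ until $N\approx k^2/\varepsilon^2$, and logarithmically afterwards. The required amount of target data, which is the scarce resource in post-training, depends on neither $N$ nor $k$. By (1), the part of the target that the auxiliary gradients cannot match drives the dependence on $N$. If $r=0$, then $N$ enters only through $D/\mu\le(N+\log(1/\delta))/\mu$.

### 3.2 Selecting the Best Datasets

The buyer ultimately purchases the $p$ datasets with the highest scores; Zeng et al. take $p=k$. We consider two tasks that ask for less than the full vector.

- **Single score.** Estimate $w_1^*$ to within $\varepsilon$.
- **Top-$p$ selection.** Identify the $p$ largest entries of $w^*$, given that the $p$-th largest exceeds the next by at least $3\varepsilon$.

For the alignment scores $\langle g_i,g_{\rm tar}\rangle$, Hoeffding's inequality solves both tasks with previews of size logarithmic in $N$. KMM scores behave differently.

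**Theorem 3.3 (One score is nearly as hard as all scores).** *There is an absolute constant $c>0$ with the following property. Suppose that*

$$\mu\le \frac{C^2}2,\qquad k^2\le \frac{cC^2N}{\mu},\qquad 1\le p\le c\min\Big\{N,\frac k\varepsilon,\frac{C^2}{\mu\varepsilon^2}\Big\}.\tag{2}$$

*Any procedure that solves either task with probability at least $3/4$ on every instance needs*

$$m\ \ge\ c\,\frac{C^4}{\mu^2\varepsilon^2}\; s\log\frac{eN}s\cdot\frac{\log(eN/s)}{\log N}.\tag{3}$$

**Remark.** By Thm. 3.2, KMM solves both tasks with $m=O(C^4s\log(eN/s)/(\mu^2\varepsilon^2))$. So (3) is tight up to a constant whenever $s\le N^{1-\alpha}$ for a fixed $\alpha>0$, and up to $\log N$ always. Up to the constant, the restriction on $p$ is needed for $p$ scores to have size $\varepsilon$ at all. The proof, in App. C, uses the fact that all datasets compete for one budget. The Lagrange multiplier is a nonsmooth function of all $N$ gradients, and one score can be made to reveal its value.

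The restriction on $k$ is also necessary up to its constant.

**Proposition 3.4 (Coordinatewise error under a slack budget).** *If $k^2\ge4C^2N/\mu$ and $m\ge AC^2(N+\log(1/\delta))/\mu$, then with probability at least $1-\delta$,*

$$\|\hat w-w^*\|_\infty\le A\sigma\sqrt{\log(N/\delta)}+A\frac{C^3(N+\log(1/\delta))}{\mu^{3/2}m}.$$

**Remark.** As $\varepsilon\to0$, selection therefore has a transition at $k\asymp C\sqrt{N/\mu}$. In units of $C^4/(\mu^2\varepsilon^2)$, it needs $\Omega(N/\log N)$ examples per dataset below this scale and $O(\log N)$ above it. The proof is in App. A.

## 4 Related Work

**Mean Matching with Estimated Sources.** KMM originates in covariate shift (Gretton et al., 2009). The valuation problem and the bound we improve are due to Zeng et al. (2026), and we know of no later sharpening. The closest other analysis is that of Dussap et al. (2023), for simplex weights under label shift. They obtain an $m^{-1/2}$ rate when the target is matched exactly and a term of order $(\log N/m)^{1/4}$ when it is not, both in terms of an empirical eigenvalue. Thus the fourth-root upper rate and the role of the residual appear in their work. We obtain the full transition between the two rates for signed weights, in terms of the population eigenvalue, and we prove that it is optimal.

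**Errors in Variables and $\ell_1$ Constraints.** Rosenbaum and Tsybakov (2010) and Belloni et al. (2017) study sparse regression with a noisy design in a correctly specified model. Hirshberg (2021) allows a residual and convex constraints. He bounds the distance to the minimizer of the expected noisy loss under sub-Gaussian conditions on the whitened noise. The expression $\rho$ is the classical rate for a Gaussian mean in an $\ell_1$ ball at noise level $\sigma$ (Donoho and Johnstone, 1994; see also Raskutti et al., 2011). Our covering and packing arguments are standard in that literature.

**Nonsmooth Functionals.** Lower bounds by moment matching go back to Lepski et al. (1999) and Cai and Low (2011). Sparse versions are due to Collier et al. (2020) and to Carpentier and Verzelen (2019), whose rates for sparsity testing contain a ratio of logarithms like the one in (3). We borrow this method. Our additions are the reduction to a single KMM score and the weighted priors that this reduction needs.

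## 5 Conclusion

We determined the minimax error of convex dataset valuation and showed that plain KMM attains it in the nontrivial regime. Under a budget that can bind, choosing the best dataset is almost as expensive as valuing all of them. For selection, a factor $\log N/\log(eN/s)$ remains between our bounds, and the constant in Thm. 3.3 is very small. Our lower bounds concern previews of equal size fixed in advance. We leave adaptive requests for examples open.

## Appendix A: Upper Bounds on Valuation Error

Dividing all gradients by $C$ leaves the scores unchanged and replaces $\mu$ by $\mu/C^2$. We therefore set $C=1$ in all appendices. Unsubscripted norms are Euclidean norms or operator norms.

Let $\hat g_{\rm tar}$ be the target used to compute $\hat w$. It equals $g_{\rm tar}$ except in Thm. 3.2(c). Write

$$\Delta=\hat G-G,\qquad h=\hat w-w^*,\qquad \xi=\Delta w^*-(\hat g_{\rm tar}-g_{\rm tar}).$$

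**Proof Sketch.** The optimality conditions bound the excess objective in terms of $\|\xi\|$ and $\|\Delta h\|$. The first quantity involves one fixed direction. The second is controlled by the action of $\Delta$ on $s$-sparse vectors, because $\|h\|_1\le2k$.

**Lemma A.1 (Basic Inequality).** *We have $\|r\|^2+\mu\|w^*\|^2\le1$, and*

$$\tfrac\mu2\|h\|^2\le\tfrac12\|Gh\|^2\le J(\hat w)-J(w^*)\le\|\xi\|^2+2\|r\|\|\Delta h\|+\|\Delta h\|^2.$$

*Proof.* Optimality of $w^*$ gives $\langle r,G(w-w^*)\rangle\le0$ for every feasible $w$. Taking $w=0$ shows that $\langle r,Gw^*\rangle\ge0$. Hence $\|r\|^2+\|Gw^*\|^2\le\|g_{\rm tar}\|^2\le1$, which gives the first claim. Taking $w=\hat w$ shows that $\Gamma:=-\langle r,Gh\rangle\ge0$.

Since $\hat G\hat w-\hat g_{\rm tar}=\hat Gh+\xi-r$, optimality of $\hat w$ gives $\langle\hat Gh,\hat Gh+\xi-r\rangle\le0$. Equivalently,

$$\Gamma+\|\hat Gh\|^2\le-\langle\hat Gh,\xi\rangle+\langle\Delta h,r\rangle .$$

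Using $2|\langle\hat Gh,\xi\rangle|\le\|\hat Gh\|^2+\|\xi\|^2$, we get

$$2\Gamma+\|\hat Gh\|^2\le\|\xi\|^2+2\|r\|\|\Delta h\|.$$

The second claim follows from $J(\hat w)-J(w^*)=\Gamma+\frac12\|Gh\|^2$ and $\frac12\|Gh\|^2\le\|\hat Gh\|^2+\|\Delta h\|^2$. ∎

**Lemma A.2 (Pinelis, 1994, Theorem 3.5).** *If $Y_l$ are independent mean-zero vectors in a separable Hilbert space with $\|Y_l\|\le c_l$, then*

$$\Pr\Big(\Big\|\sum_lY_l\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_lc_l^2}\Big).$$

Applying this to the vectors $w_i(X_{ij}-g_i)/m$ gives, for each fixed $w$,

$$\Pr(\|\Delta w\|>x\|w\|)\le2e^{-mx^2/8}.\tag{4}$$

**Lemma A.3 (Noise in Sparse Directions).** *For $s\in[N]$, let $\Lambda_s$ be the maximum of $\|\Delta v\|$ over unit vectors with at most $s$ nonzero entries. With probability at least $1-\delta/2$,*

$$\Lambda_s^2\le \frac{A}{m}\Big(s\log\frac{eN}s+\log\frac1\delta\Big).$$

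*Moreover, $\|\Delta v\|\le\Lambda_s(\|v\|+\|v\|_1/\sqrt s)$ for all $v$.*

*Proof.* For each of the at most $(eN/s)^s$ supports of size $s$, take a $1/2$-net of its unit sphere with at most $5^s$ points. Then $\Lambda_s$ is at most twice the maximum of $\|\Delta v\|$ over these nets. The first claim follows from (4) and a union bound.

For the second claim, split $v$ into blocks $v^{(0)},v^{(1)},\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|v^{(l)}\|\le\|v^{(l-1)}\|_1/\sqrt s$ for $l\ge1$. Summing over the blocks gives the claim. ∎

**Proof of Thm. 3.2(a) and of sufficiency in (c).** By Lems. A.2 and A.3, with probability at least $1-\delta$,

$$\Lambda_s^2\le\frac{AD}m,\qquad\|\xi\|^2\le A\log\frac1\delta\,\Big(\frac{\|w^*\|^2}m+\frac1{m_0}\Big).$$

The term $1/m_0$ is absent if the target is known.

Define $x\ge0$ by $J(\hat w)-J(w^*)=\mu x^2/2$, so that $\|h\|\le x$. Suppose that $x>\varepsilon$. If $s=N$, then $\|\Delta h\|\le\Lambda_sx$. If $s<N$, then $\|h\|_1/\sqrt s\le2\varepsilon$, so $\|\Delta h\|\le3\Lambda_sx$. In both cases, dividing Lem. A.1 by $\mu x^2$ gives

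$$\frac12\le\frac{\|\xi\|^2}{\mu\varepsilon^2}+\frac{6\|r\|\Lambda_s}{\mu\varepsilon}+\frac{9\Lambda_s^2}\mu .$$

Under (1) and the condition on $m_0$, with large enough constants, each term on the right is at most $1/7$. This is a contradiction, so $x\le\varepsilon$.

Finally, $\|r\|^2+\mu\|w^*\|^2\le1$ and $\mu\varepsilon^2\le1$. So the bracket in (1) is at most $2D/(\mu^2\varepsilon^2)$. ∎

**Proof of Prop. 3.4.** With probability at least $1-\delta/2$, the norm $\Lambda=\|\Delta\|$ satisfies

$$\Lambda^2\le A(N+\log(1/\delta))/m\le\mu/100.$$

On this event, Lem. A.1 gives

$$\tfrac\mu2\|h\|^2\le\tfrac12\|Gh\|^2\le\Lambda^2/\mu+2\Lambda\|h\|+\mu\|h\|^2/100.$$

Hence $\|h\|\le5\Lambda/\mu$ and $\|Gh\|\le5\Lambda/\sqrt\mu$. In particular, $\|\hat w\|\le1.5/\sqrt\mu$. Both $\hat w$ and $w^*$ thus have $\ell_1$ norm less than $k$ and satisfy their normal equations. These read $G^\top r=0$ and $\hat G^\top(Gh+\Delta\hat w-r)=0$, so

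$$h=K^{-1}\Delta^\top r-K^{-1}G^\top\Delta w^*-K^{-1}\big(G^\top\Delta h+\Delta^\top Gh+\Delta^\top\Delta\hat w\big).$$

Since $\|K^{-1}G^\top\|\le\mu^{-1/2}$, the last term has norm at most $12\Lambda^2/\mu^{3/2}$. The $i$-th coordinates of the first two terms are at most $\|\Delta K^{-1}e_i\|$ and $\|\Delta w^*\|/\sqrt\mu$ in absolute value. The $N+1$ fixed vectors $K^{-1}e_i$ and $w^*/\sqrt\mu$ have norm at most $1/\mu$. Applying (4) to them, with total failure probability $\delta/2$, completes the proof. ∎

## Appendix B: Lower Bounds on Valuation Error

**A family of instances.** Let $\mu\le1/2$ and $\bar\mu=1.21\mu$. Take $b\in\mathbb R^N$ with $\bar\mu\|b\|_\infty\le1/2$, and an $N\times N$ matrix $T$ with $\|T\|,\|T^{-1}\|\le1.1$. In $\mathbb R\times\mathbb R^N$, set

$$g_{\rm tar}=(1,0),\qquad X_{ij}=\big(\chi_{ij}/2,\ \sqrt{\bar\mu}\,Te_i\big),\tag{5}$$

where the $\chi_{ij}$ are independent signs with mean $2\bar\mu b_i$. This is an instance, since $\|X_{ij}\|^2\le1/4+1.21^2/2<1$ and $K\succeq\bar\mu T^\top T\succeq\mu I$. Its objective has gradient

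$$\nabla J(w)=\bar\mu\big[T^\top Tw-(1-\bar\mu\langle b,w\rangle)\,b\big].\tag{6}$$

We use two standard facts (Tsybakov, 2009, Ch. 2). First, the two error probabilities of a test between $P$ and $Q$ sum to at least $1-\mathrm{TV}(P,Q)$, and to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Second, by Fano's inequality, if $M$ laws can be told apart with error at most $\delta$, then $\max_l\mathrm{KL}(P_l\|Q)\ge(1-\delta)\log M-\log2$ for every law $Q$.

**Proof of Thm. 3.2(b).** Take $T=I$, and consider vectors $b$ with $\|b\|=8\varepsilon$ and $\|b\|_1\le k$. Since $\varepsilon\le R/32$, they are admissible in (5) and satisfy $\bar\mu\|b\|^2\le1$. By (6), $w^*=qb$, where $q=(1+64\bar\mu\varepsilon^2)^{-1}\ge1/2$.

A sign with mean $\theta$ has divergence at most $\theta^2$ from a fair sign. So the law $P_b$ of the previews satisfies

$$\mathrm{KL}(P_b\|P_0)\le4m\bar\mu^2\|b\|^2\le400\,m\mu^2\varepsilon^2 .$$

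The scores for $b=0$ and $b=8\varepsilon e_1$ are at least $4\varepsilon$ apart, so the estimator distinguishes these two instances. This gives

$$400\,m\mu^2\varepsilon^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.\tag{7}$$

If $s<128$, then $s=N$, because $k^2/\varepsilon^2\ge1024$. In that case $D=O(\log(1/\delta))$ and (7) suffices.

Otherwise let $j=\lfloor s/128\rfloor$, and form $j$ disjoint blocks of $Q=\lfloor N/j\rfloor\ge64N/s$ coordinates. A word in $[Q]^j$ selects one coordinate in each block. Let $b$ equal $8\varepsilon/\sqrt j$ on the selected coordinates and zero elsewhere. Since $s\le2k^2/\varepsilon^2$, we have $\|b\|_1=8\varepsilon\sqrt j\le k$.

A Hamming ball of radius $j/2$ contains at most $2^jQ^{j/2}$ words. Greedy selection therefore gives $M\ge(Q/4)^{j/2}\ge4$ words at pairwise distance more than $j/2$. Their score vectors are more than $4\varepsilon$ apart. Fano's inequality yields

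$$400\,m\mu^2\varepsilon^2\ge\tfrac38\log M\ge c\,s\log(eN/s).$$

Together with (7), this proves the claim. ∎

**Proof of necessity in Thm. 3.2(c).** Let $X_{ij}=\sqrt\mu e_i$ be deterministic. Let each target gradient be $\pm e_1$, where the sign has mean either $0$ or $4\sqrt\mu\,\varepsilon$. The two score vectors are $0$ and $4\varepsilon e_1$, and the divergence is at most $16m_0\mu\varepsilon^2$. We conclude as in (7). ∎

**Proof of Thm. 3.1.** Let $\rho_0^2$ be the minimum in the definition of $\rho^2$. The function $\psi(x)=x\log(eN/x)$ is increasing on $(0,N]$, so

$$E(\varepsilon):=\sigma^2\psi(\min\{N,k^2/\varepsilon^2\})$$

is nonincreasing. For $\varepsilon\le k$, rounding changes the argument of $\psi$ by a factor of at most two. Hence $\sigma^2D\asymp E(\varepsilon)+\sigma^2\log(1/\delta)$.

We claim that $E(\rho_0)\asymp\rho_0^2$. Put $x=N\sigma/k$. If $x\le1$, then $\rho_0^2=N\sigma^2$ and $k^2/\rho_0^2\ge N$, so $E(\rho_0)=\rho_0^2$. If $x>1$, put $y=\min\{x,\sqrt{\log(e+x)}\}$. Then $\rho_0^2=k\sigma y$ and $k^2/\rho_0^2=N/(xy)$, so

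$$E(\rho_0)=\rho_0^2\,\frac{\log(exy)}{y^2}\asymp\rho_0^2.$$

It follows that $\sigma^2D\lesssim\rho^2$ for $\rho\le\varepsilon\le k$. Also $\sigma^2D\gtrsim\rho^2$ for $\varepsilon\le\min\{\rho/2,k\}$, since then either $\varepsilon\le\rho_0$ or $\sigma^2\log(1/\delta)\ge\rho^2/2$.

By Thm. 3.2, accuracy $\varepsilon$ is achieved when $\sigma^2D/\varepsilon^2$ is below a small constant, and is impossible when it exceeds a large one. For (a), take $\varepsilon=A\rho$, which is at most $\mu^{-1/2}$ by hypothesis. If $\varepsilon\le k$, apply Thm. 3.2(a); otherwise use $\|h\|\le2k\le2\varepsilon$. For (b), apply Thm. 3.2(b) with $\varepsilon=c\min\{\rho,R\}$. ∎

## Appendix C: Lower Bound for Dataset Selection

**Proof Sketch.** In the family (5), the budget acts by soft thresholding $b$. We draw about half of the coordinates of $b$ from one of two priors. The priors share many moments, so the previews cannot distinguish them. They consume different amounts of the budget, so they produce different thresholds. A change in the threshold moves $n\asymp s$ other scores by the same small amount, and $T$ adds these changes into the difference $w_1^*-w_2^*$.

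**Lemma C.1 (Scores under a Binding Budget).** *Let $u=e_1-e_2$ and $T=I-uv^\top$, where $v_1=v_2$ and $\|u\|\|v\|\le0.1$. Let $b$ be admissible in (5), with $b_1=b_2$. For $\lambda>0$, put*

$$z_i=\operatorname{sign}(b_i)(|b_i|-\lambda)_+,\qquad q=(1+\bar\mu\langle b,z\rangle)^{-1}.$$

*If $q\|z\|_1=k$ and $|\langle v,z\rangle|<z_1$, then $w^*=q(z+\langle v,z\rangle u)$.*

*Proof.* Since $\langle u,v\rangle=0$, we have $T^{-1}=I+uv^\top$, so $T$ is admissible. Let $w=q(z+\langle v,z\rangle u)$. Then $Tw=qz$, $T^\top z=z$, and $1-\bar\mu\langle b,w\rangle=q$. By (6), $-\nabla J(w)=\bar\mu q(b-z)$.

The vector $w$ has the same signs as $z$, and $\|w\|_1=q\|z\|_1=k$. Hence $\langle b-z,w\rangle=\lambda k$. Since $\|b-z\|_\infty\le\lambda$, every feasible $w'$ satisfies $\langle b-z,w'\rangle\le\lambda k$. This is the optimality condition for $w$. ∎

**Lemma C.2 (Weighted Moment Matching).** *There is an absolute constant $\eta_0\in(0,e^{-30}]$ with the following property. Let $0<\eta\le\eta_0$ and $\kappa=\log(1/\eta)$. Let $L\ge\kappa$ be an integer, and put $W=30L/\kappa$. Then there are laws $\pi_0,\pi_1$ on $[-W,W]$ with the same first $L$ moments such that*

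$$\mathbb E_{\pi_j}(|U|-1)_+^2\le\eta\quad(j=0,1),\qquad \mathbb E_{\pi_1}(|U|-2)_+-\mathbb E_{\pi_0}(|U|-2)_+\ge\eta/8 .$$

*Proof.* Put $f(x)=(|x|-2)_+$ and $\omega(x)=\eta+(|x|-1)_+^2$. We first show that no real polynomial $P$ of degree at most $L$ satisfies $|P-f|\le\omega/8$ on $[-W,W]$.

Suppose that one does, and let $F(\zeta)=P(W\sin(\zeta/W))$. We have $f(x)\le x^2/8$ and $|W\sin(x/W)|\le|x|$ for real $x$. Also $W\sin(3/W)\in[2.9,3]$, since $W\ge30$. Therefore

$$|F(x)|\le1+x^2\ \text{ on }\mathbb R,\qquad |F|\le\eta\ \text{ on }[0,1],\qquad F(3)\ge0.9-\tfrac58>\tfrac14 .$$

The function $e^{\mathrm iL\zeta/W}F(\zeta)$ is a polynomial in $e^{\mathrm i\zeta/W}$, so it is bounded in the upper half-plane. After division by $(\zeta+\mathrm i)^2$, it tends to zero at infinity there and has modulus at most one on $\mathbb R$. The maximum principle and conjugation symmetry give

$$|F(\zeta)|\le(1+|\zeta|)^2e^{\kappa|\operatorname{Im}\zeta|/30}\qquad(\zeta\in\mathbb C).$$

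Let $B=\lfloor\kappa/3\rfloor$, which is at least $0.3\kappa$. Cauchy's estimate on circles of radius $9$ gives $|F^{(B)}(x)|/B!\le169(e/9)^B$ for $x\in[0,3]$.

Now interpolate $F$ at the points $l/B$, $l\in[B]$. The absolute values of the Lagrange basis polynomials at $3$ sum to at most

$$\sum_{l=1}^B\frac{(3B)^{B-1}}{(l-1)!\,(B-l)!}=\frac{(6B)^{B-1}}{(B-1)!}\le(6e)^B .$$

Since $\eta\le e^{-3B}$, the interpolation formula with remainder gives

$$|F(3)|\le(6/e^2)^B+169(e/3)^B.$$

This is less than $1/4$ if $\eta_0$ is small enough, a contradiction.

Thus, in $C[-W,W]$, the function $f/\omega$ is at distance at least $1/8$ from the subspace $\{P/\omega:\deg P\le L\}$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates this subspace and integrates $f/\omega$ to at least $1/8$. Multiplying it by $\eta/\omega$ gives a signed measure $\nu$ with

$$\int x^l\,d\nu=0\ \ (0\le l\le L),\qquad\int\omega\,d|\nu|=\eta,\qquad\int f\,d\nu\ge\eta/8 .$$

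The parts $\nu^+$ and $\nu^-$ have equal mass, and this mass is at most one because $\omega\ge\eta$. Adding the same atom at zero to each gives $\pi_1$ and $\pi_0$, respectively. ∎

**Lemma C.3 (Indistinguishable Previews).** *Let two priors on $[-\vartheta,\vartheta]\subseteq[-1,1]$ have the same first $L$ moments. Draw $\theta$ from one of them, and then draw $m$ independent signs with mean $\theta$. If $4em\vartheta^2\le L$, the two laws of the signs are within $2^{-L}$ in total variation.*

*Proof.* Given $\theta$, the density with respect to fair signs is $\sum_{S\subseteq[m]}\theta^{|S|}\prod_{j\in S}\chi_j$. The terms with $|S|\le L$ have the same expectation under both priors. By Cauchy–Schwarz and Parseval,

$$\mathrm{TV}^2\le\sum_{l>L}\binom ml\vartheta^{2l}\le\sum_{l>L}(em\vartheta^2/l)^l\le4^{-L}.\qquad∎$$

**Proof of Thm. 3.3.** Here $o(1)$ denotes a quantity that tends to zero as $c\to0$, uniformly over all parameters satisfying (2).

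*Step 1: Parameters.* Set

$$n=\lfloor\eta_0s/3\rfloor,\quad H=\lfloor N/2\rfloor,\quad\eta=n/H,\quad L=\lceil\log_2(10N)\rceil,\quad\gamma=4000\varepsilon,\quad a=\gamma/\sqrt n .$$

Condition (2) gives $p\le cs$, $\mu k^2\le cs$ and $s\le2k^2/\varepsilon^2$. Since $\eta_0\le e^{-30}$ is fixed, we obtain

$$na\le\frac k{20},\qquad\text{and}\qquad\frac pn,\ \ \frac{\mu k^2}n,\ \ \frac{p\gamma}k,\ \ p\mu\gamma^2,\ \ k\mu a\ \ \text{are all }o(1).\tag{8}$$

Also $\eta\le\eta_0s/N$, so $\log(eN/s)\le\kappa\le L$. Take $\pi_0$, $\pi_1$ and $W$ from Lem. C.2. Since $\log N\le\kappa+\log(3n)$, we have $W=O(\log n)$. Hence $aW=o(\gamma)$.

*Step 2: Instances.* Divide the datasets as follows. The number $y\in[3a,2k/n]$ will be fixed in Step 3. Under hypothesis $j\in\{0,1\}$, the $U_i$ are i.i.d. from $\pi_j$.

| Group | Size | $b_i$ |
|---|---|---|
| Contenders (indices 1 and 2) | $2$ | $\gamma$ |
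| Leaders | $p-1$ | $2\gamma$ |
| Gauges | $n$ | $3.01a$ |
| Sinks | $n$ | $-y$ |
| Hidden | $H$ | $aU_i$ |
| Others | the rest | $0$ |

Let $\mathcal V$ be the union of the first four groups. By (8),

$$\sum_{i\in\mathcal V}|b_i|\le3k,\qquad\bar\mu\sum_{i\in\mathcal V}b_i^2\le\bar\mu\Big(4p\gamma^2+10\gamma^2+\frac{4k^2}n\Big)=o(1).\tag{9}$$

Together with $aW=o(\gamma)$, this gives $\bar\mu\|b\|_\infty=o(1)$. So every realization of $b$ is admissible. We use the matrix $T$ of Lem. C.1 with

$$v=\frac1{20}\Big(\frac{\mathbf 1_{\rm gauges}}{\sqrt n}-\frac{e_1+e_2}2\Big),\qquad\|u\|\|v\|=\frac{\sqrt3}{20}<0.1 .$$

*Step 3: The budget equation.* For $\tau\in[1.5,3]$, let $z(\tau)$ be the vector of Lem. C.1 with $\lambda=a\tau$. The equation $q\|z\|_1=k$ is equivalent to $\Phi(\tau)=0$, where

$$\Phi(\tau)=\sum_i|z_i(\tau)|\,(1-k\bar\mu|b_i|)-k .$$

Let $\Phi_{\mathcal V}$ be the same expression with the sum restricted to $\mathcal V$. On $\mathcal V$ we have $|b_i|\ge3a$, so $\Phi_{\mathcal V}$ is affine in $\tau$. By (8) and (9), its slope is

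$$-a\Big(2n+p+1-k\bar\mu\sum_{i\in\mathcal V}|b_i|\Big)=-(2+o(1))\,na .$$

Define

$$S(\tau)=\frac1n\sum_{i\text{ hidden}}(|U_i|-\tau)_+ .$$

Under hypothesis $j$, its mean is $\bar S_j(\tau)=\eta^{-1}\mathbb E_{\pi_j}(|U|-\tau)_+$. Write $V=(|U|-1)_+$. Then $(|U|-2)_+\le V^2/4$ and $\mathbf 1\{|U|>2\}\le V^2$. So Lem. C.2 gives

$$0\le\bar S_j(2)\le\tfrac14,\qquad\bar S_1(2.02)\ge\bar S_1(2)-0.02\ge\bar S_0(2)+\tfrac18-0.02 .\tag{10}$$

We now choose $y$ so that

$$\Phi_{\mathcal V}(2)=-na\big(\bar S_0(2)+\tfrac1{16}\big).$$

The right side lies in $[-k/20,0]$. At $y=3a$, the left side is at most $2.01na+2p\gamma-k<-k/2$. At $y=2k/n$, it is at least $n(y-2a)-k-o(k)>0$, by (9). A solution therefore exists by continuity. It is deterministic and is the same under both hypotheses.

*Step 4: The threshold separates the hypotheses.* Let $\mathcal E_j$ be the event that

$$\sum_{i\text{ hidden}}V_i^2\le100n\qquad\text{and}\qquad|S(\tau)-\bar S_j(\tau)|\le n^{-1/4}\ \text{ for }\tau\in\{2,\,2.02\}.$$

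Under hypothesis $j$, we have $\mathbb E\sum_iV_i^2\le n$ and $\operatorname{Var}S(\tau)\le1/n$. By Markov's and Chebyshev's inequalities, $\Pr(\mathcal E_j)\ge0.99-2n^{-1/2}\ge0.95$.

For $\tau\ge1.5$, we have $|U|(|U|-\tau)_+\le3V^2$. So on $\mathcal E_j$,

$$\sum_{i\text{ hidden}}|b_iz_i(\tau)|\le300\,na^2=300\gamma^2 .\tag{11}$$

Since $k\mu a=o(1)$, it follows that, uniformly on $[1.5,3]$,

$$\frac{\Phi(\tau)}{na}=S(\tau)-\bar S_0(2)-\frac1{16}-2(\tau-2)+o(1).$$

We evaluate this using (10) and the fact that $S$ is nonnegative and nonincreasing.

- On $\mathcal E_0$, it is at least $\frac{11}{16}-o(1)$ at $\tau=1.5$, and it equals $-\frac1{16}+o(1)$ at $\tau=2$. So $\Phi$ has a zero $\tau\in(1.5,2)$.
- On $\mathcal E_1$, it is at least $\frac1{16}-0.06-o(1)>0$ at $\tau=2.02$, and at most $-\frac74+o(1)$ at $\tau=3$. So $\Phi$ has a zero $\tau\in(2.02,3)$.

*Step 5: One score reveals the threshold.* At this zero, (9) and (11) give $q=1-o(1)$. Moreover, $z_1=z_2=(1-o(1))\gamma$, and

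$$\langle v,z\rangle=\frac\gamma{20}\Big(2.01-\tau+\frac\tau{\sqrt n}\Big).$$

Thus $|\langle v,z\rangle|\le\gamma/19<z_1$, and Lem. C.1 applies. Since $\gamma=4000\varepsilon$, on $\mathcal E_0$ we get

$$w_1^*\ge\gamma+(2-o(1))\varepsilon,\qquad w_2^*\le\gamma-(2-o(1))\varepsilon .$$

On $\mathcal E_1$, the same inequalities hold with the indices exchanged.

Both contenders have scores in $[0.9\gamma,1.1\gamma]$. The leaders have scores $(2-o(1))\gamma$, and every other score is nonpositive or $o(\gamma)$. The top-$p$ set therefore consists of the leaders and dataset $1$ on $\mathcal E_0$, and of the leaders and dataset $2$ on $\mathcal E_1$. In both cases the margin is at least $3\varepsilon$.

A procedure for either task now gives a test. We compare its estimate of $w_1^*$ with $\gamma$, or check whether it selects dataset $1$. Each error probability of this test is at most $0.25+0.05=0.3$.

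*Step 6: Small previews admit no such test.* The previews of the non-hidden datasets are independent of the hidden ones and have the same law under both hypotheses. Apply Lem. C.3 to each hidden dataset, with $\vartheta=2\bar\mu aW$. If $4em\vartheta^2\le L$, the two laws of all the previews are within $H2^{-L}\le0.1$ in total variation. The error probabilities of any test would then sum to at least $0.9$, contradicting Step 5. Therefore

$$m>\frac L{4e\vartheta^2}=\frac{n\kappa^2}{14400\,e\,\bar\mu^2\gamma^2L}\ \gtrsim\ \frac{s\log^2(eN/s)}{\mu^2\varepsilon^2\log N},$$

which is (3). ∎
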